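# The Warm Start Is Nearly Optimal: Limits of Fast Partial Information Decomposition with Many Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial information decomposition (PID) is used to diagnose and schedule multi-modal training. Fast solvers such as FastPID start from the coupling that makes the modalities independent given the label, and then refine it. With $m$ modalities, this warm start estimates the union information, which determines uniqueness and synergy, within a factor $m$. We prove that no efficient refinement does much better in the worst case. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves a factor $m^{1-\delta}$ for any $\delta>0$. It is even hard to tell whether the modalities carry almost disjoint information or together amount to $m^{o(1)}$ of them. We then show that the obstacle is the number of classes $K$. A hierarchy of linear programs, whose first level is the warm start, reaches additive error $\varepsilon$ in time linear in $m$ and $(2/\varepsilon)^{O(K)}$. Under ETH its dependence on $K$ is essentially optimal, from high precision up to errors of order $\ln K$.

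## 1 Introduction

Multi-modal models often lean on one modality and leave the others under-trained [2]. Tang, Xu, Liu and Chen [1] counter this by measuring the unique and synergistic information of two encoders and scheduling their training accordingly. Their solver, FastPID, begins with a closed-form coupling $Q_{\rm init}$ and improves it by projected gradient steps. They argue that PID reveals what per-modality mutual information cannot, and they name more than two modalities as future work.

The definition extends at once to $m$ modalities [4], [5]. It is a convex program whose input is $m$ small tables, but it has exponentially many variables. This leads to our question: *with many modalities, how much can a fast PID solver learn beyond the per-modality mutual informations and the warm start?*

The answer depends on the number of classes. Our contributions are the following.

- **The warm start is nearly optimal** (Theorem 3.5). Summing the mutual informations gives a factor $m$, and under ETH a factor $m^{1-\delta}$ is impossible in polynomial time. The hard instances have total information at least one nat. Under Gap-ETH, the bound survives an arbitrary dependence of the running time on $m$.
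- **Few classes make PID fast for any number of modalities** (Theorem 4.1). We give a solver that returns a feasible coupling and a certified interval.
- **This solver is essentially optimal** (Theorem 5.1). Error $\varepsilon$ needs time $(1/\varepsilon)^{\Omega(K)}$, and an interval of length $\alpha\ln K+1$ needs time $\exp(K^{1-\alpha-o(1)})$.
- **Binary modalities are already hard** (Theorem 5.2). It is NP-hard to decide whether synergy is almost none or almost all of the label entropy, even in a naive Bayes model.

All proofs are in the Supplementary Material.

## 2 Related Work and Background

### 2.1 Computing the Decomposition

PID was introduced in [3]. The version studied here is due to Bertschinger et al. [4] and Griffith and Koch [5], and was applied to multi-modal learning in [6]. Kolchinsky [7] characterized it through the Blackwell order. **Discrete solvers** [1], [8], [9] treat two sources and work on the full joint table. **Surrogates** replace the optimization by conditionally independent couplings [10]. **Gaussian systems** can be solved efficiently for any number of sources [11].

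We know of no earlier hardness result for discrete union information, and of no algorithm with an accuracy guarantee that is polynomial in $m$. Our solver uses the idea of channel upgrading [12] and the classical bias bound for plug-in entropy [13].

### 2.2 Hardness of Approximation

Hardness is known for multimarginal transport with structured costs [14] and for Wyner's common information [15]. The closest technique is that of Dinur and Manurangsi [16], who obtain almost linear inapproximability for 2-CSPs from an agreement theorem on overlapping windows of a formula. We adopt their outline but need a different agreement statement. We prove it by conditioning and entropy, in the spirit of [17], [18].

A further difficulty is that a PID instance prescribes exact marginals, which a reduction must write down without knowing a witness. We use a locally simulatable encoding, an idea from zero-knowledge proofs and private circuits [19], [20] that Broadbent and Grilo [21] applied to the quantum marginal problem. The subsampling in Theorem 5.1(b) follows time–approximation trade-offs for independent set [22].

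### 2.3 Background: PID with Many Modalities

An instance consists of rational tables $p(x_i,y)$, $i\in[m]$, with a common marginal on $y\in[K]$. Its bit length is $L$, and its longest table has length $L_1$. Information is in nats. Write $X=(X_1,\dots,X_m)$ and $I_i=I(X_i;Y)$. Let $\Delta_p$ be the set of joint laws with the given marginals. The *union information* is
$$I_\cup=\min_{q\in\Delta_p}I_q(X;Y).$$
The synergy of a joint law $p$ is $I_p(X;Y)-I_\cup$. The uniqueness $U_i$ is the drop in $I_\cup$ when modality $i$ is deleted. For $m=2$ these are the quantities used in [1].

The warm start is $Q_{\rm init}(x,y)=p(y)\prod_ip(x_i\mid y)$, and we write $I_{\rm init}$ for its information. Conditional independence gives
$$\max_iI_i\le I_\cup\le I_{\rm init}\le\sum_iI_i\le m\,I_\cup. \tag{1}$$

We use two further elementary bounds. Say that $Z$ *simulates* the modalities if each channel $Y\to X_i$ is the channel $Y\to Z$ followed by a further channel. Running these further channels independently gives a law in $\Delta_p$, so
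$$I_\cup\le I(Z;Y). \tag{2}$$

An *outcome* is a tuple $x$ with $p(x_i)>0$ for all $i$. A label $y$ is *alive* for $x$ if $p(x_i,y)>0$ for all $i$. Let $a(x)$ be the fraction of labels that are alive. Every posterior is supported on the alive labels. Hence, for uniform $Y$ and every $q\in\Delta_p$,
$$I_q(X;Y)\ge\mathbb E_q\ln\frac1{a(X)}. \tag{3}$$

## 3 Theoretical Framework for Inapproximability

We encode a graph coloring problem so that its local marginals are known (Section 3.2). Each modality sees one window of the encoding. If the graph is far from colorable, the windows are forced to disagree (Section 3.3). A suitable label turns this disagreement into information (Section 3.4).

### 3.1 Hardness Assumptions

We take ETH [23] and Gap-ETH [26] in their forms for bounded-error randomized algorithms. We use the following standard consequences of the sparsification lemma [23], the quasi-linear PCP theorem [24], and the gap-preserving reduction to bounded-degree 3-coloring [25].

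There are constants $d,\gamma_0,c_0$ with the properties below. Let $G=(V,E)$ have $N$ vertices, maximum degree at most $d$ and no isolated vertices. Call $G$ *colorable* if it is 3-colorable. Call it *far* if every 3-coloring leaves at least $\gamma_0|E|$ edges monochromatic.

- **(H1)** Under ETH, deciding whether $G$ is colorable needs time $2^{\Omega(N)}$.
- **(H2)** Under ETH, no algorithm distinguishes colorable from far in time $2^{O(N/\ln^{c_0}N)}$.
- **(H3)** Under Gap-ETH, distinguishing them needs time $2^{\Omega(N)}$.

### 3.2 Fixing the Marginals without a Witness

**Lemma 3.1 (Simulatable Encoding).** There are a constant $R$ and a finite alphabet $\Gamma$, depending only on $d$, with the following property. From $G$ one can build in polynomial time a constraint system with $R$ variables over $\Gamma$ for each vertex. Each constraint belongs to an edge and involves one variable of each endpoint. Moreover:

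1. Every assignment induces a 3-coloring in which each monochromatic edge has a violated constraint.
2. Let $P$ contain at most three variables of each vertex. In time $2^{O(|P|)}\mathrm{poly}(N)$ one can tabulate a law $\mu_P$ on $\Gamma^P$ whose support satisfies all constraints inside $P$.
3. If $G$ is colorable, all the $\mu_P$ are marginals of one law $\mu$ on satisfying assignments.

### 3.3 Windows and Their Separation

Fix $\delta\in(0,\frac12]$, the number $m$ of modalities, and a power of two $D\ge4$. Set
$$C=DR,\qquad \gamma=\frac{\gamma_0}{4R^2},\qquad t_1=\Big\lceil\sqrt{\tfrac{16\ln m}{\gamma\delta}}\Big\rceil,\qquad t_2=\Big\lceil\log_2\tfrac{128}{\gamma^2\delta}\Big\rceil,$$
and put $t=t_1+t_2$ and $\eta=\gamma^2/(8t)$. Let $s$ be the least power of two with $s\ge3C\eta^{-2}\ln m$, and let $\kappa=sD$. Thus $t=O_\delta(\sqrt{\ln m})$ and $\kappa=\mathrm{poly}(D,\ln m)$. We assume $m\ge C^t$ and $|E|>2d\kappa^4$, which will hold in every application.

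Partition $V$ into $\kappa$ groups. For each group and each $j\in[R]$, form a *block* from the $j$-th variables of its vertices, together with an unconstrained *tag* in $[m^2]$. Arrange the groups in $s$ columns of $D$ groups, so that each column contains $C$ blocks. A *window* consists of one block from each column. Two distinct blocks with given values *conflict* if they violate a constraint joining them.

**Lemma 3.2 (Dense Conflicts).** In time $\mathrm{poly}(N,m,C^s)$ one can find a partition and windows $S_1,\dots,S_m$ such that:

1. Each group has at most $2dN/\kappa$ vertices.
2. $|S_i\cap S_{i'}|\le(1+\eta)s/C$ whenever $i\ne i'$.
3. If $G$ is far, every assignment makes at least a fraction $\gamma$ of all ordered pairs of blocks conflict.

A window contains at most one variable of each vertex, and at most $2dN/D$ variables in all. Let $\mu_i$ be the law that Lemma 3.1 gives on $S_i$, extended by independent uniform tags.

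A *query* is a $t$-tuple $T$ of blocks. Given assignments $w_i$ to the windows $S_i$, the *answer* of window $i$ to $T\in S_i^t$ is $w_i|_T$. The answer is *private* if no other window containing $T$ gives the same answer. Let $\varphi(w_1,\dots,w_m)$ be the probability that the answer is not private, for uniform $i\in[m]$ and uniform $T\in S_i^t$.

**Lemma 3.3 (Separation).** If $G$ is far and each $w_i$ is free of conflicts, then $\varphi(w_1,\dots,w_m)\le\delta/2$.

This is the central step. A query has only $O(\sqrt{\ln m})$ blocks, so on average it lies in $mC^{-t}$ windows. If $G$ is colorable, all these windows can give the same answer. If $G$ is far, almost all answers must be private.

### 3.4 From Windows to Modalities

Let $k=\lceil4/\delta\rceil$. Choose a power of two $B$ such that
$$\rho:=\frac{mC^{-t}}B\in\Big[\frac\delta{16},\frac\delta8\Big].$$
Write answers as bit strings of a common length. Let $\mathcal H$ be the standard pairwise independent family of hash functions from these strings to $\{0,\dots,B-1\}$, given by truncated affine maps over a binary field.

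**The label** is $Y=(T,h,b)$, where the query $T$, the function $h\in\mathcal H$ and the residue $b\in\mathbb Z_k$ are uniform and independent.

**Modality $i$** is $X_i=(w_i,r_i)$. The assignment $w_i\sim\mu_i$ is independent of $Y$. The vector $r_i\in\mathbb Z_k^{S_i}$ gives a residue to each block of the window. Write $r_i(T)$ for its sum over the distinct blocks of $T$. Modality $i$ *fires* if $T\in S_i^t$ and $h(w_i|_T)=0$. If it fires, $r_i$ is uniform subject to $r_i(T)\ne b$. Otherwise $r_i$ is uniform.

**Lemma 3.4 (Redundant or Complementary).** This instance can be written down in time $2^{O(N/D)+\mathrm{poly}(D,\ln m)}\mathrm{poly}(N)$, where the constant in $O(N/D)$ does not depend on $m$ or $D$. All $I_i$ have the same value $\iota$, and $\delta^2/80\le m\iota\le1$. Moreover:

1. If $G$ is colorable, some $Z$ with $I(Z;Y)=C^t\iota$ simulates the modalities.
2. If $G$ is far, every outcome $x$ has $\ln(1/a(x))\ge(1-\delta)m\iota$.
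3. In both cases, $I_{\rm init}\ge(1-\delta)m\iota$.

**Theorem 3.5 (Near-Optimality of the Warm Start).** Fix $\delta\in(0,\frac12]$. Consider instances in which all $I_i$ equal some $\iota\ge1/m$ and $I_{\rm init}\ge(1-\delta)m\iota$. The problem is to distinguish
$$\text{redundant: }\ I_\cup\le F(m)\,\iota\qquad\text{from}\qquad\text{complementary: }\ I_\cup\ge(1-\delta)\,m\,\iota .$$

(a) Under ETH, there is $c$ such that no polynomial-time algorithm solves it for all large $m$ with $F(m)=\exp(c\sqrt{\ln m}\,\ln\ln m)$.

(b) Under Gap-ETH, for every $c'$ there is $c$ such that, for every sufficiently large fixed $m$, no algorithm solves it in time $O(L^{c'})$ with $F(m)=\exp(c\sqrt{\ln m})$.

**Corollary 3.6 (No Efficient Refinement).** Fix $\delta>0$ and assume ETH. None of the following can be done in polynomial time:

- approximating $I_\cup$ within a factor $m^{1-\delta}$;
- approximating $U_i$ within a factor $m^{1-\delta}$;
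- sampling from some $q\in\Delta_p$ with $I_q(X;Y)\le m^{1-\delta}I_\cup$.

Under Gap-ETH, the same holds for time $f(m)\,\mathrm{poly}(L)$, for any function $f$.

**Remark 3.7.** By (1), sampling from $Q_{\rm init}$ achieves the factor $m$. Theorem 3.5 also applies to synergy. If the true joint law is $Q_{\rm init}$, synergy is at most a fraction $\delta$ of the total information in the complementary case. In the redundant case it is a fraction $1-o(1)$.

## 4 Methods

### 4.1 Motivation

The hard instances have many classes. When $K$ is small, we can avoid the joint table and optimize over a hidden posterior that all modalities share.

### 4.2 A Hierarchy above the Warm Start

For an integer $M\ge1$, let $\mathcal P_M$ be the set of distributions on $[K]$ whose entries are multiples of $1/M$.

**Algorithm 1 (Level $M$).**

1. Maximize $\sum_{\pi\in\mathcal P_M}\lambda_\pi H(\pi)$ over $\lambda,\omega_1,\dots,\omega_m\ge0$, subject to the following constraints for every $i$:
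$$\sum_{x_i}\omega_i(\pi,x_i)=\lambda_\pi,\qquad\sum_\pi\omega_i(\pi,x_i)\,\pi(y)=p(x_i,y).$$
2. Return the value $V_M=H(Y)-\sum_\pi\lambda_\pi H(\pi)$ and the mixture
$$q_M(x,y)=\sum_{\pi:\lambda_\pi>0}\lambda_\pi\,\pi(y)\prod_i\frac{\omega_i(\pi,x_i)}{\lambda_\pi}.$$

**Theorem 4.1 (Certified PID for Any Number of Modalities).** We have $q_1=Q_{\rm init}$, $q_M\in\Delta_p$, and
$$I_\cup\le I_{q_M}(X;Y)\le V_M\le I_\cup+\ln\Big(1+\frac{K-1}M\Big).$$
Consequently:

(a) For $\varepsilon\in(0,1]$, one can compute $I_\cup$ within $\pm\varepsilon$ in time $m\cdot\mathrm{poly}(L_1)\cdot(2/\varepsilon)^{O(K)}$.

(b) For $\alpha\in[0,1)$, one can find an interval of length $\alpha\ln K+1$ containing $I_\cup$ in time $\exp(O(K^{1-\alpha}\ln K))\,\mathrm{poly}(L)$.

Two runs give any $U_i$. Synergy follows once the total information $I_p(X;Y)$ is known.

## 5 Analysis

### 5.1 Optimality of the Hierarchy

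Both running times in Theorem 4.1 have matching lower bounds.

**Theorem 5.1 (Time versus Accuracy).** Assume ETH.

(a) No algorithm computes $I_\cup$ within $\pm\varepsilon$ in time $f(K)\,(L/\varepsilon)^{o(K)}$, for any function $f$.

(b) Let $\alpha\in[0,1)$ and $0<\zeta<1-\alpha$. No algorithm finds an interval of length $\alpha\ln K+1$ containing $I_\cup$ in time $\exp(K^{1-\alpha-\zeta})\,\mathrm{poly}(L)$.

### 5.2 Binary Modalities

One might hope that coarse quantization of the features removes the difficulty. It does not.

**Theorem 5.2 (Synergy of Naive Bayes Models).** Fix $\delta\in(0,\frac12)$. Let $Y$ be uniform, and let the modalities be binary and independent given $Y$. It is NP-hard to distinguish synergy at most $\delta H(Y)$ from synergy at least $(1-\delta)H(Y)$.

## 6 Discussion and Conclusion

For a fixed number of classes, union information can be approximated in time linear in the number of modalities. With unrestricted classes, no polynomial-time solver improves the exponent of the guarantee that per-modality mutual information already provides. A solver for that regime must rely on additional structure, as the Gaussian one does [11].

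The lower bounds are conditional and worst-case. They do not concern two modalities, where the program has polynomial size, and they do not contradict the experiments in [1]. Two questions remain: whether the $m^{o(1)}$ loss in Theorem 3.5 can be removed, and whether part (b) of that theorem follows from ETH alone.

## Supplementary Material

### A. Proof of Lemma 3.1

**Construction.** Let $\ell=6d+4$. Each vertex $v$ has *shares* $\sigma_{v,1},\dots,\sigma_{v,\ell}\in\mathbb F_3$, and its color is their sum. Orient the edges arbitrarily. Each edge $(u,v)$ has a grid of cells with $7$ rows and $2\ell$ columns. A cell holds four elements of $\mathbb F_3$ and a sign $\pm1$, subject to
$$\text{bottom}=\text{sign}\cdot\text{top}+\text{left}-\text{right}.$$
We impose the following conditions.

- Neighboring cells agree on their common side. Neighbors in a row have the same sign.
- The outer left and right values are $0$.
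- The tops of the first row are $\sigma_{u,1},-\sigma_{v,1},\sigma_{u,2},-\sigma_{v,2},\dots$
- The bottoms of the last row are $1,0,\dots,0$.

The variables are the shares and the cells. A condition on a single cell is included in each binary constraint on that cell.

Give cell $(j,j')$ to $v$ if $j+j'$ is even, and to $u$ otherwise. Every constraint then joins a variable of $u$ to a variable of $v$. Add constant dummy variables so that each vertex has $R=\ell+7\ell d$ variables.

In a valid row, the sum of the bottoms is the sign times the sum of the tops. So a valid grid forces the colors of $u$ and $v$ to differ by $\pm1$. This proves item 1.

**The law $\mu$.** Given a proper coloring, draw the shares uniformly subject to their sums. Then fill each grid independently and uniformly among its valid fillings.

Call the sign and the $2\ell-1$ inner horizontal values of a row its *controls*. Fix one row of a grid, and choose any controls for the other six. They determine the rows above the fixed row from the top down, and the rows below it from the bottom up. The tops and the bottoms of the fixed row then both have nonzero sum, so that row has exactly one valid completion.

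Hence, under $\mu$, the controls of any six rows are uniform and independent of the shares. A cell outside the fixed row is a function of these controls and of at most one share, the one feeding its column.

**The laws $\mu_P$.** Each grid has at most six cells in $P$. In each grid, fix a row that has none. The values on $P$ are then an explicit function of the remaining controls and of at most $3+6d<\ell$ shares of each vertex. Under $\mu$, these inputs are independent and uniform, whatever the coloring.

For arbitrary $G$, define $\mu_P$ as the law of this function on independent uniform inputs. Item 3 follows. No constraint inside $P$ involves a fixed row, so all such constraints hold by construction. Only $O(|P|)$ inputs matter, which gives the running time in item 2. ∎

### B. Proof of Lemma 3.2

Assign the vertices to groups uniformly and 4-wise independently. For an ordered pair of groups, possibly equal, count the oriented edges from the first to the second. The count has mean $|E|/\kappa^2$ and variance at most $2d|E|/\kappa^2$. By Chebyshev's inequality, it exceeds $2|E|/\kappa^2$ with probability at most $2d\kappa^2/|E|$.

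Since $2d\kappa^4<|E|$, some point of the polynomial-size sample space keeps all counts at most $2|E|/\kappa^2$. Use that partition. There are no isolated vertices, so each group has at most $4|E|/\kappa\le2dN/\kappa$ vertices.

Suppose $G$ is far. Every assignment violates a constraint on at least $\gamma_0|E|$ edges. These edges occupy at least $\gamma_0\kappa^2/2$ ordered pairs of groups. At most $\kappa\le\gamma_0\kappa^2/4$ of the pairs are diagonal. Each remaining pair gives a different conflicting ordered pair of blocks. There are $\kappa R$ blocks, so item 3 holds.

By the Chernoff bound, a uniform window shares more than $(1+\eta)s/C$ blocks with a fixed window with probability at most $e^{-\eta^2s/(3C)}\le1/m$. So greedy search among the $C^s$ windows finds $m$ of them that satisfy item 2. ∎

### C. Proof of Lemma 3.3

Draw $i$ uniformly. Then draw blocks $\beta_1,\beta_2,\dots$ independently and uniformly from $S_i$, and put $W_j=(\beta_j,w_i(\beta_j))$. Let $A_j$ be the set of indices $i'$ whose window contains $\beta_1,\dots,\beta_j$ and whose assignment has the observed values there.

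Given $W_{\le j}$, the index $i$ is uniform on $A_j$. The sets $A_j$ decrease. We must show that $\Pr(|A_t|>1)\le\delta/2$. Call a set *large* if it has at least $8C/\gamma^2$ elements.

**Step 1: a large set forces correlation.** Condition on a value of $W_{\le j}$ for which $A=A_j$ is large. Let $\nu$ be the law of the next block. Then
$$\sum_\beta\nu(\beta)^2=\frac1{|A|^2s^2}\sum_{i',i''\in A}|S_{i'}\cap S_{i''}|\le\frac1{|A|s}+\frac{1+\eta}{sC}.$$
There are $sC$ blocks. So the $\chi^2$-divergence of $\nu$ from the uniform law is at most $C/|A|+\eta\le\gamma^2/4$, and the total variation distance is at most $\gamma/4$.

Form a random global assignment as follows. Independently for each block $\beta$, draw its value from the conditional law of $w_i(\beta)$ given $\beta_{j+1}=\beta$. Use any value if $\nu(\beta)=0$.

By Lemma 3.2, two independent uniform blocks conflict with probability at least $\gamma$ under this assignment. So two independent $\nu$-blocks conflict with probability at least $\gamma/2$. Only distinct blocks can conflict, and distinct blocks received independent values. Therefore two *independent copies* of $W_{j+1}$ conflict with probability at least $\gamma/2$.

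In contrast, $W_{j+1}$ and $W_{j+2}$ never conflict, since both come from $w_i$. Their conditional mutual information is thus at least $-\ln(1-\gamma/2)\ge\gamma/2$. Averaging over $W_{\le j}$ gives
$$I(W_{j+1};W_{j+2}\mid W_{\le j})\ge\frac\gamma2\Pr(A_j\text{ is large}). \tag{4}$$

**Step 2: correlation cannot last.** Put
$$g_j=I(i;W_{j+1}\mid W_{\le j})=H(W_{j+1}\mid W_{\le j})-\ln s\ge0 .$$
The sequence $(W_j)$ is exchangeable, so $g_j-g_{j+1}$ equals the left side of (4). Let $\tau=\Pr(A_{t_1}\text{ is large})$. For $j<t_1$ we get $g_j-g_{j+1}\ge\gamma\tau/2$, and hence $g_j\ge(t_1-j)\gamma\tau/2$. By the chain rule,
$$\ln m\ge I(i;W_{\le t_1})=\sum_{j<t_1}g_j\ge\frac{\gamma\tau t_1^2}4 .$$
The choice of $t_1$ gives $\tau\le\delta/4$.

**Step 3: a small set shrinks to one element.** Each further block lies in a given other window with probability at most $2/C\le1/2$. If $A_{t_1}$ is not large, some index other than $i$ survives $t_2$ more draws with probability at most
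$$\frac{8C}{\gamma^2}\Big(\frac2C\Big)^{t_2}\le\frac{32}{\gamma^2}\,2^{-t_2}\le\frac\delta4 .$$
Adding $\tau$ completes the proof. ∎

### D. Proof of Lemma 3.4

**Size.** Each modality takes at most $|\Gamma|^{2dN/D}(m^2k)^s$ values. An answer has $O(tN/\kappa+t\ln m)$ bits, and $tN/\kappa\le N/D$ because $t\le s$. Hence $|\mathcal H|\le2^{O(N/D+t\ln m)}$. Also $K=(sC)^t|\mathcal H|k$. Lemmas 3.1 and 3.2 now give the time bound.

**Single modalities.** After averaging over $b$, the vector $r_i$ is uniform given $(T,h,w_i)$. Firing has probability $C^{-t}/B$. On firing, the conditional law of $r_i$ has divergence $\ln\frac k{k-1}$ from the uniform law. So
$$I_i=\iota=\frac{C^{-t}}B\ln\frac k{k-1},\qquad\frac\rho k\le m\iota\le\frac\rho{k-1}. \tag{5}$$
Since $k\le5/\delta$, we have $\delta^2/80\le m\iota\le1$.

**Item 1.** Let $Z=(w,r)$, where $w\sim\mu$ has independent uniform tags and is independent of $Y$. The vector $r$ gives a residue to every block. It is uniform subject to $r(T)\ne b$ if $h(w|_T)=0$, and uniform otherwise. The computation above gives
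$$I(Z;Y)=\frac1B\ln\frac k{k-1}=C^t\iota .$$

Restrict $Z$ to $S_i$. The assignment has law $\mu_i$ by Lemma 3.1. If $T\in S_i^t$, the residues follow the rule that defines $X_i$. Otherwise $r(T)$ contains a residue outside $S_i$ with coefficient $1$. The residues on $S_i$ are then uniform, as required. So $Z$ simulates every modality exactly.

**Items 2 and 3.** Fix an outcome $x=(w_i,r_i)_{i\le m}$ and write $\varphi=\varphi(w_1,\dots,w_m)$. Let $v_T$ be the number of distinct answers given to $T$. For a uniform query, counting private answers gives
$$\mathbb E\,v_T\ge(1-\varphi)\,mC^{-t}.$$
Counting pairs of windows gives
$$\mathbb E\,v_T(v_T-1)\le\sum_{i\ne i'}\Big(\frac{|S_i\cap S_{i'}|}{sC}\Big)^t\le m^2C^{-2t}(1+\eta)^t\le2m^2C^{-2t}.$$

By pairwise independence and Bonferroni's inequality, the fraction of pairs $(T,h)$ on which some modality fires is at least
$$\mathbb E\Big[\frac{v_T}B-\frac{v_T(v_T-1)}{2B^2}\Big]\ge\rho(1-\varphi-\rho).$$
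If modality $i$ fires on $(T,h)$, the label $(T,h,r_i(T))$ is not alive. Therefore
$$\ln\frac1{a(x)}\ge1-a(x)\ge\frac\rho k(1-\varphi-\rho). \tag{6}$$
By (5), $\rho/k\ge(1-\delta/4)m\iota$. So the right side of (6) is at least $(1-\delta)m\iota$ whenever $\varphi\le\delta/2$.

Each $w_i$ lies in the support of $\mu_i$, so it is free of conflicts. Lemma 3.3 now gives item 2.

Under $Q_{\rm init}$ the $w_i$ are independent. Two windows give the same tag to a common block with probability $m^{-2}$. Hence $\mathbb E\varphi\le1/m\le\delta/2$. Averaging (6) and applying (3) gives item 3. ∎

### E. Proofs of Theorem 3.5 and Corollary 3.6

The *$u$-th power* of an instance has $u$ independent labels. Its $i$-th modality is the tuple of the $u$ independent copies of $X_i$. The quantities $I_i$, $I_{\rm init}$, $I(Z;Y)$ and $\ln(1/a)$ add over the copies.

**Theorem 3.5.** Take the power $u=\lceil80/\delta^2\rceil$ of the instance in Lemma 3.4, so that the new $\iota$ is at least $1/m$. By (2), colorable graphs give $I_\cup\le C^t\iota$. By (3), far graphs give $I_\cup\ge(1-\delta)m\iota$.

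For (a), take $m=N$ and $D=\Theta(\ln^{c_0}N)$. Then $\kappa$ is polylogarithmic in $N$, and $C^t=\exp(O(\sqrt{\ln m}\ln\ln m))$. So the assumptions of Section 3.3 hold for large $N$. The reduction, followed by a polynomial-time algorithm, runs in time $2^{O(N/D)}$. This contradicts (H2).

For (b), let $m$ and $D$ be constants. The reduction and the algorithm take time $2^{O((c'+1)N/D)}$, with an implied constant independent of $m$ and $D$. Choose $D$ so large that this contradicts (H3). Then $C$ is a constant independent of $m$. So $C^t\le\exp(c\sqrt{\ln m})\le m$ for some $c$ and all large $m$. ∎

**Corollary 3.6.** Use Theorem 3.5 with parameter $\frac12$. The claim about $I_\cup$ holds because $F(m)=m^{o(1)}$.

Adding the modalities one at a time writes $I_\cup$ as a sum of $m$ nonnegative uniqueness terms of sub-instances. Approximating each term within a factor approximates $I_\cup$ within that factor.

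Finally, suppose we can sample from a coupling $q$ as stated. If $G$ is colorable, (3) gives $\mathbb E_q\ln(1/a(X))=o(m\iota)$. By Markov's inequality, a sample has $\ln(1/a(X))<m\iota/4$ with probability $1-o(1)$. If $G$ is far, every outcome has $\ln(1/a)\ge m\iota/2$. Since $a(x)$ is computable from the tables in polynomial time, one sample distinguishes the two cases. ∎

### F. Proof of Theorem 4.1

For a feasible point, draw $\pi\sim\lambda$. Given $\pi$, independently draw $Y\sim\pi$ and each $X_i\sim\omega_i(\pi,\cdot)/\lambda_\pi$. The resulting law of $(X,Y)$ is $q_M$, and the constraints say that it lies in $\Delta_p$. Data processing gives $I_{q_M}(X;Y)\le I(\pi;Y)=V_M$. For $M=1$, each $\pi$ is a point mass, so $q_1=Q_{\rm init}$.

Conversely, let $q$ attain $I_\cup$. Draw $X\sim q$ and put $\pi_X=q(\cdot\mid X)$. Let $\hat\pi\in\mathcal P_M$ be the empirical law of $M$ independent draws from $\pi_X$. Define
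$$\lambda_\pi=\Pr(\hat\pi=\pi),\qquad\omega_i(\pi,x_i)=\Pr(\hat\pi=\pi,\ X_i=x_i).$$
This point is feasible because $\mathbb E[\hat\pi\mid X]=\pi_X$. Conditionally on $X$,
$$H(\pi_X)-\mathbb EH(\hat\pi)=\mathbb E\,\mathrm{KL}(\hat\pi\|\pi_X)\le\ln\big(1+\mathbb E\chi^2(\hat\pi\|\pi_X)\big)\le\ln\Big(1+\frac{K-1}M\Big).$$
Averaging over $X$ gives the upper bound on $V_M$.

For the running time, note that $\lambda$ ranges over an intersection of $m$ polytopes in $\mathbb R^{\mathcal P_M}$. Each is the projection of a linear system of size $\mathrm{poly}(L_1,|\mathcal P_M|)$. Its facet complexity and separation time are therefore polynomial in the same quantities.

Round the objective coefficients to the required accuracy. The ellipsoid method [27] then needs a number of separation rounds that does not depend on $m$, and each round solves $m$ small linear programs. One more round recovers the $\omega_i$.

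For (a), take $M=\lceil2(K-1)/\varepsilon\rceil$, so that $|\mathcal P_M|=\binom{M+K-1}{K-1}\le(11/\varepsilon)^{K-1}$. For (b), take $M=\lceil K^{1-\alpha}\rceil$. Then $|\mathcal P_M|\le K^M$ and the error is at most $\alpha\ln K+\ln2$, which leaves room for rounding. ∎

### G. Proof of Theorem 5.1

**Part (a).** Let $\kappa$ now be any large constant. Split $V$ arbitrarily into $\kappa$ groups of size at most $\lceil N/\kappa\rceil$. Form $k=\kappa R$ blocks as before, without tags. Identify the values of a block with distinct multiples of $1/n_0$ in $[0,1]$, where $n_0=|\Gamma|^{\lceil N/\kappa\rceil}$.

Lemma 3.1 gives a law on every set of at most three blocks. Check that these laws agree on overlaps. If they do not, $G$ is not colorable and we stop.

The label is $Y=(J,b)$, where $J$ is a uniform block and $b$ is a bit. Thus $K=2k$. There is one modality $X_e$ for each set $e$ of one or two blocks. Its table is defined by drawing $w\sim\mu_{e\cup\{J\}}$, then $b\sim\mathrm{Bern}(w_J)$, and setting $X_e=w|_e$. All tables have the same label marginal.

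Let $H_j$ be the expected entropy of $\mathrm{Bern}(w_j)$ under $\mu_{\{j\}}$, and put
$$I_0=H(b\mid J)-\frac1k\sum_jH_j.$$
This number is computable from the tables. If $G$ is colorable, take $Z=w\sim\mu$ independent of $J$, with $b\sim\mathrm{Bern}(w_J)$. Then (2) gives $I_\cup\le I_0$.

Suppose $G$ is not colorable, and let $q\in\Delta_p$. Write $\theta_j(X)=q(b=1\mid X,J=j)$. The chain rule gives
$$\xi:=I_q(X;Y)-I_0=I_q(X;J)+\frac1k\sum_j\xi_j,\qquad\xi_j=H_j-H_q(b\mid X,J=j).$$
For each $e\ni j$ we have $q(b=1\mid X_e,J=j)=X_e(j)$. Therefore
$$\xi_j=\mathbb E\big[\mathrm{KL}\big(\mathrm{Bern}(\theta_j(X))\,\|\,\mathrm{Bern}(X_e(j))\big)\,\big|\,J=j\big]\ge0 .$$

Call block $j$ *disputed* if two modalities report different values for it. In that case, one of the $k$ modalities containing $j$ has $|\theta_j(X)-X_e(j)|\ge1/(2n_0)$. Pinsker's inequality, Markov's inequality and a union bound give
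$$\Pr_q(J\text{ is disputed})\le2kn_0^2\,\xi .$$

Every outcome has a disputed block, since otherwise the reports would form a satisfying assignment. So under the product of the laws of $X$ and $J$, the same event has probability at least $1/k$. Applying Pinsker's inequality to $I_q(X;J)\le\xi$ yields
$$\frac1k\le2kn_0^2\,\xi+\sqrt{\xi/2}.$$
Hence $\xi\ge1/(4k^3n_0^2)$.

Accuracy $\varepsilon=1/(16k^3n_0^2)$ therefore decides colorability. For fixed $\kappa$, both $L/\varepsilon$ and the reduction time are $2^{O(N/\kappa)}$. The assumed algorithm would run in time $2^{o(\kappa)N/\kappa}$. This contradicts (H1) once $\kappa$ is large.

**Part (b).** Apply Lemma 3.4 with $\delta=\frac12$, $m=\lceil e^{\sqrt{\ln N}}\rceil$ and $D=\Theta(\ln^{c_0+1}N)$. Then $C^t=m^{o(1)}$ and $m\iota\ge1/320$. Put
$$K'=\big\lceil N^{1/(1-\alpha-\zeta/2)}\big\rceil,\qquad u=\lceil640\ln K'\rceil,$$
and take the $u$-th power. If $G$ is colorable, the simulating variable has $I(Z;Y)\le uC^t/m=o(1)$. If $G$ is far, every outcome has $a(x)\le1/K'$.

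Sample labels $y_1,\dots,y_{K'}$ independently and uniformly. Define a new instance whose label is a uniform index $j\in[K']$ and whose channels are $p(x_i\mid y_j)$.

If $G$ is colorable, $Z$ still simulates the modalities. Its information about $j$ is at most $\frac1{K'}\sum_j\mathrm{KL}(P_{Z\mid y_j}\|P_Z)$, which has expectation $o(1)$. So $I_\cup\le1$ with probability $1-o(1)$.

If $G$ is far, a fixed outcome has at least $z$ alive indices with probability at most $1/z!$. For large $N$ there are at most $2^{mN}$ outcomes. So with probability $1-o(1)$, all outcomes have fewer than $2mN$ alive indices. By (3),
$$I_\cup\ge\ln\frac{K'}{2mN}=\Big(\alpha+\frac\zeta2-o(1)\Big)\ln K'.$$

An interval of length $\alpha\ln K'+1$ distinguishes the two cases. The total time would be $\exp(N^{1-\Omega(1)})\cdot2^{O(uN/D)}=2^{O(N/\ln^{c_0}N)}$. This contradicts (H2). ∎

### H. Proof of Theorem 5.2

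We use the following result of Feige and Kilian [28], as derandomized by Zuckerman [29]. For every $\delta'>0$, it is NP-hard to distinguish $K$-vertex graphs with chromatic number $\chi\le K^{\delta'}$ from those with independence number at most $K^{\delta'}$. After adding a universal vertex, we may assume that no vertex is isolated.

Let $Y$ be a uniform vertex. For each edge $e=\{u,v\}$, the modality $X_e\in\{u,v\}$ names an endpoint different from $Y$, chosen by a fair coin if $Y\notin e$. Include $\lceil2\log_2K\rceil$ such modalities for each edge, all independent given $Y$.

A named vertex is not alive, so the alive labels form an independent set. If the independence number is at most $K^{\delta'}$, then (3) gives $I_\cup\ge(1-\delta')\ln K$. The synergy is then at most $\delta'\ln K$.

Now fix a proper $\chi$-coloring. Let $Z$ consist of the color of $Y$ and a random subset $A$ of that color class. The set $A$ contains $Y$, and contains each other member independently with probability $\frac12$.

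We simulate $X_e$ from $Z$ as follows. At most one endpoint of $e$ has the revealed color. If $u$ has it, output $v$ when $u\in A$ and output $u$ otherwise. If neither endpoint has it, toss a fair coin. This reproduces the channel exactly.

Given $Y$, the law of $A$ has density at most $2$ relative to a uniform subset of the class. By (2), $I_\cup\le\ln\chi+\ln2$.

Finally, each wrong label stays alive with probability at most $K^{-2}$, because of the copies of any one edge at that vertex. So $H(Y\mid X)\le1/K$. If $\chi\le K^{\delta'}$, the synergy is therefore at least $(1-\delta')\ln K-\ln2-1/K$. Taking $\delta'<\delta$ and $K$ large completes the proof. ∎
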